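# When 2-Wasserstein Balls Outperform 1-Wasserstein Balls: First-Order Gains and Radius Windows in Two-Stage Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Byeon observed that two-stage distributionally robust decisions from 2-Wasserstein balls cost less out of sample than those from 1-Wasserstein balls, and are useful over more radii. This paper proves both effects for two-stage linear programs with expandable capacity and a large penalty $M$ on unmet demand. On an unrestricted support, where the 1-Wasserstein ball reproduces sample average approximation (SAA), we find the limit law of the regret for sample sizes $N=O(M)$. For every nondegenerate program and a class of light-tailed distributions that includes Gaussians, each order $r>1$ lowers the expected regret of SAA by a constant factor on an explicit interval of radii. One data-driven radius achieves such a gain for all these distributions. On compact supports of size $M$, with $N$ fixed, the 2-Wasserstein decision beats both SAA and robust optimization by an unbounded factor exactly when $M^{-1/2}\ll\epsilon\ll M^{1/2}$. The 1-Wasserstein decision can do so only if its radius converges to a single critical value.

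## 1 Introduction

Two-stage distributionally robust optimization (TSDRO) is used in the hope that its decision costs less out of sample than that of SAA. Byeon [6] reported that the order of the Wasserstein ball matters for this purpose. In facility location experiments with five samples, order 2 matched or beat order 1 in every run over many radii. It also improved on both SAA and robust optimization (RO) over a wider range of radii.

That work supports these observations with a one-sample newsvendor formula and a heuristic penalty argument. This paper identifies a regime in which they hold for a general class of programs, instance by instance: the shortfall penalty is large, and at least of the order of the sample size.

### 1.1 Problem statement

Let $\mathcal X=\{x\in\mathbb R^{n_x}_+: Ax\le d,\ x_i\in\{0,1\}\ \forall i\in\mathcal I\}$. Given $x$ and a demand vector $\xi\in\mathbb R^k$, the total cost is

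$$f_M(x,\xi)=c^\top x+\min_{y,s\ge0}\{q^\top y+M\mathbf 1^\top s:\ Wy\ge Tx+h+B(\xi-s)\}.\tag{1}$$

The slack $s$ is unmet demand. Penalized slacks are the device suggested in [6] for obtaining complete recourse.

Let $\hat{\mathbb P}_N$ be the empirical distribution of independent samples $\zeta^1,\dots,\zeta^N$ of the demand $\tilde\xi$. Let $\mathcal P^r_{N,\epsilon}$ be the set of distributions on a support set $\Xi$ within $r$-Wasserstein distance $\epsilon$ of $\hat{\mathbb P}_N$, for an $l_p$ ground norm $\|\cdot\|$. We write $\tilde x^r_N(\epsilon)$ for any measurable optimal solution of

$$\min_{x\in\mathcal X}\ \sup_{\mathbb P\in\mathcal P^r_{N,\epsilon}}\mathbb E_{\mathbb P}[f_M(x,\cdot)].\tag{2}$$

Put $F(x)=\mathbb E f_M(x,\tilde\xi)$, $O^*=\min_{\mathcal X}F$ and $\tilde O^r_N(\epsilon)=F(\tilde x^r_N(\epsilon))$. The *regret* is $\tilde O^r_N(\epsilon)-O^*$. The radius $\epsilon=0$ gives SAA.

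### 1.2 Motivating example

Take the newsvendor cost $cx+M(\xi-x)_+$ with $c<M$, continuously distributed nonnegative demand, and $\Xi=\mathbb R$. Suppose that $Nc/M$ is not an integer. SAA and the 1-Wasserstein ball both order the $n$th largest sample, where $n=\lfloor Nc/M\rfloor+1$. The 2-Wasserstein ball adds the safety margin $\frac\epsilon2\sqrt{M/c}$ [6, 15].

A new demand exceeds the $n$th largest sample with probability $n/(N+1)$. The derivative of the expected cost with respect to the margin, at zero, is therefore

$$c-\frac{Mn}{N+1}.$$

For fixed $M$, this tends to zero as $N\to\infty$ and can have either sign. If instead $N\to\infty$ and $Nc/M$ tends to a noninteger $\mu>0$, it tends to $c(1-\lceil\mu\rceil/\mu)<0$. SAA rounds the number of tolerated shortages upward, and a margin corrects the error.

In a general program, capacities are shared, some decisions are binary, and protecting one constraint can expose another. The main task is to show that the favorable sign survives.

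### 1.3 Related literature

Finite-sample results for Wasserstein balls [9, 14, 16] bound the true cost by the robust objective. They do not show that the decision beats SAA.

Direct comparisons mostly fix the cost function and let $N\to\infty$. Lam [12] proves that a broad class of methods then cannot improve the limit law of the SAA regret. The gains in [1, 11] are of higher order and depend on the instance. Lam and Wang [13] show that, within a wide family of perturbations of SAA, a first-order gain (a limiting ratio of expected regrets below one) requires correct side information. Our results do not conflict with these, because our cost function changes with $N$.

The newsvendor formula above is due to Lee, Kim and Moon [15]. Besbes and Mouchtaki [3] analyze the small-sample worst-case regret of SAA for that problem. Under-coverage of empirical quantile methods is studied in [2].

Our limiting linear program is of the kind found in scaling laws for rare-event chance constraints [4, 8]. Those laws describe the leading size of the optimal decision. Regret lives on a finer scale, which we reach with classical extreme value theory [7].

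### 1.4 Contributions

Theorem 1 shows that for $\Xi=\mathbb R^k$ and $N=O(M)$, problem (2) asymptotically splits into independent newsvendor problems, and it gives the limit law of the regret. Corollaries 1 and 2 derive a first-order gain over SAA, the exact interval of improving radii, and a radius that needs no parameters of the distribution. To our knowledge, this is the first proof of such a gain for ordinary Wasserstein balls on every nondegenerate instance of a general class of two-stage programs.

Theorem 2 treats general compact supports and needs neither nondegeneracy nor light tails. It proves the contrast between the ranges of useful radii suggested in [6], together with sample-by-sample dominance.

All results are asymptotic in $M$. They assume expandable capacity, so they do not literally cover the fixed-capacity instances tested in [6]. Sequences with $M\to\infty$ and $N/M\to\infty$ are not treated.

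### 1.5 Notation

The dual norm is $\|\cdot\|_*$, and $\mathbf 1$ is the all-ones vector. Vector inequalities and positive parts are componentwise. Sample averages are written $\hat{\mathbb E}$, and $\alpha\ll\beta$ means $\alpha/\beta\to0$. The positive constants $C$ and $\delta$ may change from line to line and do not depend on $N$, $M$ or $\epsilon$.

## 2 Preliminaries and assumptions

Let $\mathcal X^\infty=\{x\ge0:Ax\le0,\ x_{\mathcal I}=0\}$.

**Assumption 1.**

1. $\mathcal X\neq\emptyset$, $c>0$, $q\ge0$, $B\ge0$, and (1) is feasible for all $x\in\mathcal X$ and all $\xi$.
2. Capacity can be expanded: $W\bar y\ge T\bar x+B\mathbf 1$ for some $\bar x\in\mathcal X^\infty$ and $\bar y\ge0$.
3. Capacity is needed: no $y\ge0$ satisfies $Wy\ge B\mathbf 1$.

Consider the extreme rays $\pi$ of $\{\pi\ge0:W^\top\pi\le0\}$ with $B^\top\pi\ne0$, scaled so that $\|B^\top\pi\|_\infty=1$. At least one exists, by Farkas' lemma and Assumption 1(3). Let $\nu_1,\dots,\nu_J\ge0$ be the distinct vectors $B^\top\pi$, and set

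$$b_j(x)=\min\{-\pi^\top(Tx+h):\ \pi\text{ is such a ray and }B^\top\pi=\nu_j\}.$$

We call $\nu_j^\top\xi$ the $j$th *load* and $b_j(x)$ its *capacity*. For $x\in\mathcal X$, demand $\xi$ can be met in full if and only if no load exceeds its capacity.

Define the ordinary cost and the shortfall by

$$f_0(x,\xi)=c^\top x+\max_\pi\pi^\top(Tx+h+B\xi),$$

$$D(x,\xi)=\min_{s\ge0}\{\mathbf 1^\top s:\ \nu_j^\top(\xi-s)\le b_j(x)\ \forall j\},$$

where the maximum runs over the vertices of $\{\pi\ge0:W^\top\pi\le q\}$. Zero is one such vertex, so $f_0\ge c^\top x$. The function $f_0(x,\cdot)$ is nondecreasing and $L$-Lipschitz in $l_1$, with $L$ independent of $x$ and $M$. The following facts are proved in Appendix A.

**Proposition 1.** *Let $x\in\mathcal X$, $M>L$, $t\ge0$ and $C_0=c^\top\bar x+q^\top\bar y$. Then $f_M(x,\cdot)$ is nondecreasing and $M$-Lipschitz in $l_1$, and*

$$f_0+(M-L)D\le f_M\le f_0+MD,\qquad \max_j(\nu_j^\top\xi-b_j(x))_+\le D\le\sum_j(\nu_j^\top\xi-b_j(x))_+,\tag{3}$$

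$$b_j(x+t\bar x)\ge b_j(x)+t\nu_j^\top\mathbf 1,\qquad f_0(x+t\bar x,\xi)\le f_0(x,\xi)+C_0t,\tag{4}$$

$$f_M(x+t\bar x,\xi)\le f_M(x,\xi)+C_0t-M\min\{t,D(x,\xi)\}.\tag{5}$$

Let $b^\infty$, $D^\infty$ and $f^\infty(x)$ denote $b$, $D$ and $f_0(x,0)$ with $h$ replaced by zero. The cost of large capacities $\ell\in\mathbb R^J$ is described by the linear program

$$v^\infty(\ell)=\min\{f^\infty(x):\ x\in\mathcal X^\infty,\ b^\infty(x)\ge\ell\}.\tag{6}$$

The next two assumptions are used only in Section 3. Write $\eta_j=\nu_j^\top\tilde\xi$.

**Assumption 2 (light tails).** $\mathbb E\|\tilde\xi\|^2<\infty$, and each $\eta_j$ has a continuous survival function $\bar F_j$ with upper $1/t$-quantile $u_j(t)$. There are functions $u(t)\to\infty$ and $a(t)>0$, and constants $\sigma_j,\beta_j>0$, such that for all $z\in\mathbb R$ and $j\ne j'$, as $t\to\infty$,

$$\frac{u_j}{u}\to\sigma_j,\qquad t\bar F_j(u_j+az)\to e^{-z/\beta_j},\qquad t\,\mathbb P[\eta_j>u_j+az,\ \eta_{j'}>u_{j'}+az]\to0.$$

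In words, the loads lie in the Gumbel domain of attraction, have comparable scales, and are asymptotically independent.

**Assumption 3 (nondegeneracy).** At $\ell=\sigma$, problem (6) has a unique minimizer $x^\infty$, and $v^\infty$ is differentiable.

Let $\gamma=\nabla v^\infty(\sigma)\ge0$ be the shadow prices, and let $\mathcal A=\{j:\gamma_j>0\}$. This set is nonempty because $\gamma^\top\sigma=v^\infty(\sigma)>0$. The next proposition is also proved in Appendix A.

**Proposition 2.** *Let $\tilde\xi=\xi_0+\Sigma^{1/2}Y$, where $\Sigma\succ0$, $Y$ is spherically symmetric, and $Y_1$ is continuous, unbounded and in the Gumbel domain. Then Assumption 2 holds with $\sigma_j=\beta_j=(\nu_j^\top\Sigma\nu_j)^{1/2}$. Assumption 3 holds for almost every $(c,\Sigma)$, and also for almost every pair with $\Sigma$ diagonal.*

For Gaussian demand one can take $a(t)=(2\log t)^{-1/2}$.

## 3 $\Xi=\mathbb R^k$

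### 3.1 $r=1$

For a convex Lipschitz loss on $\mathbb R^k$, the worst-case expectation over $\mathcal P^1_{N,\epsilon}$ is the sample average plus $\epsilon$ times the Lipschitz modulus [16, Theorem 6.3]; see also [6]. The function $f_M(x,\cdot)$ is a maximum of affine functions whose slopes do not depend on $x$. Hence $\tilde x^1_N(\epsilon)$ is an SAA solution at every radius. In this section we write $\tilde O^1_N$ for its cost.

### 3.2 $r=2$ and all other orders $r>1$

Fix $r\in(1,\infty)$ and let $r'=r/(r-1)$. Define

$$w_j=\|\nu_j\|_*^{r'},\qquad\Gamma=\gamma^\top w,\qquad\tau_\epsilon=\frac{\epsilon}{r'}\Big(\frac M\Gamma\Big)^{1/r}.$$

Throughout this section, $N\to\infty$ and $N/M\to m\in[0,\infty)$. Put $\mu_j=m\gamma_j$ and $n_j=\lfloor\mu_j\rfloor+1$, and assume that no $\mu_j$ is a positive integer. Let $\eta_j^{(n)}$ be the $n$th largest sampled value of load $j$, and let $G^N_j=N\bar F_j(\eta_j^{(n_j)})$. Finally, set

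$$\phi(\mu,g)=g-\mu-\mu\log(g/\mu),\quad\phi(0,g)=g,\qquad R(\theta,G)=\sum_{j\in\mathcal A}\beta_j\,\phi\big(\mu_j,\,G_je^{-\theta w_j/\beta_j}\big).$$

The main result is proved in Appendix B.

**Theorem 1.** *Let Assumptions 1–3 hold. Let $\epsilon_N\ge0$ be radii, possibly depending on the sample, such that $\theta_N=\tau_{\epsilon_N}/a(N)$ is uniformly integrable. Then*

$$b_j(\tilde x^r_N(\epsilon_N))=\eta_j^{(n_j)}+w_j\tau_{\epsilon_N}+o_p(a(N))\qquad(j\in\mathcal A),\tag{7}$$

*and*

$$\mathbb E\left|\frac{N}{M\,a(N)}\big(\tilde O^r_N(\epsilon_N)-O^*\big)-R(\theta_N,G^N)\right|\to0.\tag{8}$$

*The $G_j^N$ converge jointly in law to independent Gamma$(n_j,1)$ variables $G_j$.*

Thus every capacity with a positive shadow price is an order statistic plus a safety margin. The case $\epsilon_N=0$ describes SAA, and hence the 1-Wasserstein ball.

Let $\psi$ be the digamma function. Since $\mathbb EG_j=n_j$ and $\mathbb E\log G_j=\psi(n_j)$, the limiting expected regret is

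$$\Phi(\theta)=\mathbb ER(\theta,G)=\sum_{j\in\mathcal A}\beta_j\Big[\phi\big(\mu_j,n_je^{-\theta w_j/\beta_j}\big)+\mu_j\big(\log n_j-\psi(n_j)\big)\Big].$$

This function is positive and strictly convex. On every instance,

$$\Phi'(0)=-\sum_{j\in\mathcal A}w_j(n_j-\mu_j)<0.\tag{9}$$

Let $Q_N=\mathbb E[\tilde O^r_N(\epsilon_N)-O^*]\,/\,\mathbb E[\tilde O^1_N-O^*]$. The next two corollaries are proved in Appendix C.

**Corollary 1 (improving radii).** *Let Assumptions 1–3 hold, and let the radii be deterministic with $\theta_N\to\theta$.*

1. *If $m>0$, then $Q_N\to\Phi(\theta)/\Phi(0)$ for every $\theta\in[0,\infty]$, where $\Phi(\infty)=\infty$. The limit is below one exactly when $0<\theta<\bar\theta$, where $\bar\theta$ is the unique positive root of $\Phi(\bar\theta)=\Phi(0)$.*
2. *If $m=0$ and $0<\theta<\infty$, then $\mathbb P[\tilde O^r_N(\epsilon_N)<\tilde O^1_N]\to1$ and*
$$Q_N\to\sum_{j\in\mathcal A}\beta_je^{-\theta w_j/\beta_j}\Big/\sum_{j\in\mathcal A}\beta_j.$$

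The scale $a(N)$ is unknown in practice, but the top few observations estimate it well enough.

**Corollary 2 (one radius for all distributions).** *Fix a program satisfying Assumption 1, an order $r>1$ and a ground norm. For every $m\ge0$ outside a discrete set, there are $\kappa>0$ and an integer $n_0$ such that the radius*

$$\epsilon_N=\kappa M^{-1/r}\min_j\frac1{n_0}\sum_{n=1}^{n_0}\big(\eta_j^{(n)}-\eta_j^{(n_0+1)}\big)$$

*gives $\lim Q_N<1$ for every distribution satisfying Assumptions 2 and 3.*

**Remark 1 (size of the gain).** We have $\phi(\mu_j,n_j)\le1/(2\mu_j)$ and $\log n-\psi(n)\ge1/(2n)$. Hence $\min\Phi/\Phi(0)=1-O(1/m)$ as $m\to\infty$. The gain fades once shortages are well represented in the sample, in line with [12, 13].

As $m\to0$, we have $\Phi(0)\to\sum_{\mathcal A}\beta_j$. Put $\alpha_j=w_j/\beta_j$. Minimizing $\sum_{\mathcal A}\beta_je^{-\theta\alpha_j}+m\Gamma\theta$ gives

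$$\min\Phi=m\log(1/m)\sum_{j\in\mathcal A}\gamma_j\beta_j\Big(\frac{\alpha_j}{\min_{j'\in\mathcal A}\alpha_{j'}}-1\Big)+O(m).$$

The improvement factor is therefore unbounded. For $\Sigma=I$ and $p=2$, we have $\alpha_j=\|\nu_j\|_2^{1/(r-1)}$, so the leading coefficient is nonincreasing in $r$. The essential distinction is between $r=1$ and $r>1$, and order 2 need not be the best order.

### 3.3 Example: facility location

Suppose that every facility can serve every customer. A facility has a fixed capacity if opened, and additional capacity can be bought at each site. Let the cheapest unit price $c_*$ of additional capacity be attained at one site only. Let demand be nonsingular Gaussian with nonnegative correlations.

The loads are the total demands of the subsets of customers. Each has the total capacity as its capacity, and the full set has strictly the largest variance. Assumption 3 therefore holds, with total demand as the only load in $\mathcal A$ and with shadow price $c_*$.

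For $r=p=2$, the ball adds $\frac\epsilon2\sqrt{Mk/c_*}$ to the total SAA capacity, up to $o_p(a(N))$. With $\mu=mc_*>0$ and $n=\lfloor\mu\rfloor+1$, the best limiting regret ratio is

$$\frac{\log n-\psi(n)}{\log n-\psi(n)+n/\mu-1-\log(n/\mu)}.$$

This is about $0.65$ at $\mu=1/2$ and $0.08$ at $\mu=1/10$, whatever the opening and transportation costs are.

## 4 General compact $\Xi$

On a compact support, the 1-Wasserstein decision does move from SAA to RO. The question in [6] is over which radii each order improves on both. We fix $N$ and let the support grow in proportion to $M$, which keeps the costs of SAA and RO of the same order.

Let $\Xi=M\Xi_1$, where $\Xi_1$ is any compact convex set containing a cube $[0,\delta_0]^k$ with $\delta_0>0$. Let $\xi^\circ$ be a fixed integrable random vector with values in $\bigcup_M M\Xi_1$, such that $\mathbb P[\xi^\circ\ge t\mathbf 1]>0$ for every $t$. The demand $\tilde\xi$ is the Euclidean projection of $\xi^\circ$ onto $\Xi$. The samples are the projections of $N$ fixed independent copies of $\xi^\circ$.

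The following theorem is proved in Appendix D.

**Theorem 2.** *Let Assumption 1 hold. There is $\epsilon^*\in(0,\infty)$, depending only on the program, the ground norm and $\Xi_1$, such that the following hold almost surely, along any sequence $M\to\infty$ and for any radii $\epsilon_M$.*

1. *The out-of-sample costs of SAA and RO are both of exact order $M$.*
2. *For $1<r<\infty$, $\tilde O^r_N(\epsilon_M)=o(M)$ if and only if $M^{-1/r}\ll\epsilon_M\ll M^{1-1/r}$.*
3. *If $\tilde O^1_N(\epsilon_M)=o(M)$, then $\epsilon_M\to\epsilon^*$.*

*In particular, $\tilde O^2_N(\epsilon)/\tilde O^1_N(\epsilon)\to0$ almost surely, uniformly on compact subsets of $(0,\infty)\setminus\{\epsilon^*\}$.*

**Remark 2.** For every $r>1$, the two ends of the window differ by a factor $M$. For $r=1$, the window shrinks to at most a point. The reason is that a margin $t\ll M$ reduces the worst-case penalty to order $M\epsilon^rt^{1-r}$ when $r>1$, which balances the cost of capacity at an intermediate $t$. When $r=1$, the penalty falls only linearly in $t$, so the decision buys either a bounded margin or capacity of order $M$. The last statement of the theorem is the sample-by-sample ("zeroth-order") dominance reported in [6].

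## Appendix A: Proofs of Propositions 1 and 2

**Proposition 1.** By Farkas' lemma and linear programming duality,

$$f_M(x,\xi)=\min_{s\ge0}\{f_0(x,\xi-s)+M\mathbf 1^\top s:\ \nu_j^\top(\xi-s)\le b_j(x)\ \forall j\}.$$

Rays with $B^\top\pi=0$ impose no condition, by Assumption 1(1). Replacing $s$ by $s+\omega_+$ gives $f_M(x,\xi+\omega)\le f_M(x,\xi)+M\|\omega_+\|_1$. This proves monotonicity and the Lipschitz bound.

The first pair of inequalities in (3) follows from $f_0(x,\xi)-L\mathbf 1^\top s\le f_0(x,\xi-s)\le f_0(x,\xi)$. The lower bound on $D$ follows from $\nu_j^\top s\le\mathbf 1^\top s$. For the upper bound, remove the excess of each load from a coordinate at which $\nu_j$ equals one.

Multiplying $W\bar y\ge T\bar x+B\mathbf 1$ by a ray or by a vertex gives the two inequalities in (4). If $(y,s)$ is optimal in (1) at $x$, then $(y+t\bar y,(s-t\mathbf 1)_+)$ is feasible at $x+t\bar x$. Its total slack is smaller by at least $\min\{t,\mathbf 1^\top s\}\ge\min\{t,D(x,\xi)\}$, which proves (5). ∎

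**Proposition 2.** Let $u$ and $a$ be the quantile and Gumbel scale functions of $Y_1$, so that $a=o(u)$ [7]. All moments of $Y_1$ are finite. The first two limits in Assumption 2 hold because $\eta_j$ has the law of $\nu_j^\top\xi_0+\sigma_jY_1$.

Distinct vectors $\nu_j$ are not parallel. The sum of two standardized loads therefore has the law of $\chi Y_1$ with $0<\chi<2$. A joint exceedance forces this sum above $2u+O(a)$, which has probability $o(1/t)$.

For fixed $\Sigma$, the value $v^\infty(\sigma)$ is concave in $c$. It is differentiable for almost every $c$, and the minimizer is then unique.

For fixed $c$, the kinks of $v^\infty$ lie in finitely many hyperplanes through zero. It remains to show that the analytic function $\Sigma\mapsto\sum_jz_j\sigma_j$ is not identically zero when $z\neq0$. Choose a diagonal matrix $E$ such that the numbers $\chi_j=\nu_j^\top E\nu_j/\|\nu_j\|_2^2$ are distinct. This is possible because the $\nu_j$ are nonnegative and not parallel. At $\Sigma=I+tE$, the function equals $\sum_jz_j\|\nu_j\|_2\sqrt{1+t\chi_j}$. If it vanished identically, its Taylor coefficients would give a Vandermonde system forcing $z=0$. Fubini's theorem finishes the proof. ∎

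## Appendix B: Proof of Theorem 1

Write $a=a(N)$, $u=u(N)$, $\mathbf u=(u_j(N))_j$, $\eta^{(n)}=(\eta_j^{(n)})_j$, $\eta_j^i=\nu_j^\top\zeta^i$ and $e_j(t)=\mathbb E(\eta_j-t)_+$.

We use standard properties of the Gumbel domain [7, Section 1.2]. The function $a(\cdot)$ is slowly varying, $a=o(u)$, and

$$\frac Na\,e_j(u_j+az)\to\beta_je^{-z/\beta_j}\quad\text{locally uniformly in }z.\tag{10}$$

Assumption 2 and the Poisson limit of multinomial counts give three further facts.

- The variables $G^N_{j,n}=N\bar F_j(\eta_j^{(n)})$ converge jointly to the arrival times $G_{j,n}$ of $J$ independent unit-rate Poisson processes.
- For fixed $n$, we have $\eta_j^{(n)}=u_j-a\beta_j\log G^N_{j,n}+o_p(a)$.
- For fixed $z$, only $O_p(1)$ samples have a load above $u_j-za$. With probability tending to one, no sample has two such loads.

The first fact proves the last assertion of the theorem.

**Step 1: the cost of capacity is locally linear.** Define

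$$v(\ell)=\min\{\mathbb Ef_0(x,\tilde\xi):\ x\in\mathcal X,\ b(x)\ge\ell\},$$

and define $v_N$ with $\hat{\mathbb E}$ in place of $\mathbb E$. Both are nondecreasing. By (4), both increase by at most $C_0t$ when $t\mathbf 1$ is added to $\ell$.

Fix a feasible assignment of the binary variables. The corresponding version of $v_N$ is convex. It differs from $v^\infty$ by at most $C(1+\hat{\mathbb E}\|\zeta\|)$, because the value of a linear program is Lipschitz in its right-hand side on its domain.

By Assumption 3, $v^\infty(\ell)=\gamma^\top\ell$ on a ball of radius $\delta u$ around $u\sigma$. A convex function bounded by $O_p(1)$ on this ball is $O_p(1/u)$-Lipschitz on the ball of half the radius. Apply this after subtracting $\gamma^\top\ell$, and then minimize over the finitely many assignments. We obtain

$$v_N(\ell)=v_N(\mathbf u)+\gamma^\top(\ell-\mathbf u)+o_p(a)\quad\text{uniformly for }\ell=\mathbf u+O(a).\tag{11}$$

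The same holds for $v$.

The functions $f_0(x,\cdot)-f_0(x,0)$ are maxima of a fixed number of affine functions. They form a VC-subgraph class with the square-integrable envelope $L\|\xi\|_1$. By [17, Theorems 2.6.7 and 2.14.1],

$$\Delta_N:=\sup_x|(\hat{\mathbb E}-\mathbb E)f_0(x,\cdot)|\quad\text{satisfies}\quad\mathbb E\Delta_N=O(N^{-1/2})=o(a).\tag{12}$$

In particular, $|v_N-v|\le\Delta_N$.

**Step 2: the dual problem.** For $\tau>0$, put $\lambda_\tau=M/(r(r'\tau)^{r-1})$ and

$$g_\tau(x,\zeta)=\sup_\omega\{f_M(x,\zeta+\omega)-\lambda_\tau\|\omega\|^r\}.$$

Wasserstein duality [5, 10] states that, for $\epsilon>0$, the objective of (2) equals $\min_{\tau>0}\mathcal J(x,\tau)$, where

$$\mathcal J(x,\tau)=\lambda_\tau\epsilon^r+\hat{\mathbb E}g_\tau(x,\cdot),\qquad\lambda_\tau\epsilon^r=\frac{\Gamma\tau_\epsilon^r}{(r-1)\tau^{r-1}}.$$

Let $\hat x=\tilde x^r_N(\epsilon)$, and let $\hat\tau$ minimize $\mathcal J(\hat x,\cdot)$. For $\epsilon=0$, take $\hat\tau=0$ and $g_0=f_M$, and omit the first term.

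The parametrization is chosen so that, for every vector $\nu$,

$$\sup_\omega\{M\nu^\top\omega-\lambda_\tau\|\omega\|^r\}=M\tau\|\nu\|_*^{r'}.\tag{13}$$

By Proposition 1, the supremum defining $g_\tau$ may be restricted to $\omega\ge0$ with $\|\omega\|_1\le C_1\tau$, for a constant $C_1\ge\max_jw_j$. Call load $j$ *near* at $\zeta$ if $\nu_j^\top\zeta>b_j(x)-C_1\tau$. Equations (3) and (13) give

$$\begin{aligned}&0\le g_\tau-f_0\le C\tau M^{1-r'}&&\text{if no load is near},\\&\big|g_\tau-f_0-M(\nu_j^\top\zeta+\tau w_j-b_j)_+\big|\le C\big(\tau+(\nu_j^\top\zeta-b_j)_+\big)&&\text{if only load $j$ is near}.\end{aligned}\tag{14}$$

For large $M$, they also give, with no restriction on $\zeta$,

$$g_\tau\ge f_0+(M-L)\max_j(\nu_j^\top\zeta+\tau w_j/2-b_j)_+.\tag{15}$$

Since $\omega\ge0$ and $D(x,\cdot)$ is nondecreasing, (5) remains true with $g_\tau$ in place of $f_M$. Average it, use the optimality of $\hat x$, and let $t\downarrow0$. Do the same for a minimizer $x^*$ of $F$. This yields

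$$\hat{\mathbb P}_N[D(\hat x,\cdot)>0]\le C_0/M,\qquad\mathbb P[D(x^*,\tilde\xi)>0]\le C_0/M.\tag{16}$$

**Step 3: the true cost.** Fix $z$. Uniformly over $x\in\mathcal X$ with $b(x)\ge\mathbf u-za\mathbf 1$, we claim that

$$F(x)=\mathbb Ef_0(x,\tilde\xi)+M\sum_je_j(b_j(x))+o(aM/N).\tag{17}$$

The expected gap between the sum and the maximum in (3) is at most

$$a\sum_{j<j'}\int_{-z}^\infty\mathbb P[\eta_j>u_j+at,\ \eta_{j'}>u_{j'}+at]\,dt.$$

On bounded intervals the integral is $o(1/N)$ by Assumption 2, and its tail is controlled by (10). Also $L\,\mathbb ED=O(a/N)$. This proves (17).

It follows that

$$\frac N{Ma}\big(O^*-v(\mathbf u)\big)\to\sum_j\inf_t\big(\mu_jt+\beta_je^{-t/\beta_j}\big)=\sum_j\beta_j\mu_j(1-\log\mu_j),\tag{18}$$

with $0\log0=0$. For the upper bound, evaluate (17) at a minimizer for $v(\mathbf u+at)$, where $t\in\mathbb R^J$ is arbitrary, and use (10) and (11).

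For the lower bound, (16) and $N=O(M)$ give $b(x^*)\ge\mathbf u-za\mathbf 1$ for some fixed $z$. Set $\ell=\min\{b(x^*),\mathbf u+z'a\mathbf 1\}$. Then $\mathbb Ef_0(x^*,\tilde\xi)\ge v(\ell)$ and $e_j(b_j(x^*))\ge e_j(\ell_j)-e_j(u_j+z'a)$. Insert these bounds in (17), let $N\to\infty$, and then let $z'\to\infty$.

**Step 4: localization.** Take $\tau=\tau_\epsilon$ and a minimizer for $v_N(\eta^{(1)}+C_1\tau_\epsilon\mathbf 1)$. No load is near at any sample, so (14) gives

$$\hat{\mathbb E}f_0(\hat x,\cdot)\le\mathcal J(\hat x,\hat\tau)\le v_N(\eta^{(1)})+C\tau_\epsilon.\tag{19}$$

Fix an integer $K$ such that $(M-L)K/N>C_0$ for all large $N$. By (16),

$$b(\hat x)\ge\eta^{(K)}.\tag{20}$$

Inequalities (19) and (20) hold for every radius.

Let $t=\max_j(\eta_j^{(K)}+\hat\tau w_j/2-b_j(\hat x))_+$. By (15) and Step 1,

$$\mathcal J(\hat x,\hat\tau)\ge v_N(b(\hat x))+C_0t\ge v_N(\eta^{(K)}+\hat\tau w/2).$$

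Compare this with (19). Since $\tau_\epsilon=O_p(a)$ and $\Gamma>0$, monotonicity and (11) give $\hat\tau=O_p(a)$.

By (19) and $c>0$, the vector $\hat x/u$ is bounded in probability. By (19) and (20), it is asymptotically feasible and optimal for (6) at $\sigma$. Hence $\hat x/u\to x^\infty$ in probability.

If $\gamma_j=0$, raising $\sigma_j$ slightly leaves $v^\infty$ unchanged. Uniqueness of $x^\infty$ then forces $b_j^\infty(x^\infty)>\sigma_j$. Since $a=o(u)$, (10) gives

$$e_j(b_j(\hat x))=o_p(a/N)\qquad(j\notin\mathcal A).\tag{21}$$

**Step 5: separation into newsvendor problems.** Fix $z$, and consider all $(x,\tau)$ with $b(x)\ge\mathbf u-za\mathbf 1$ and $\tau\le za$. Uniformly over this set, only $O_p(1)$ samples have a near load, and with probability tending to one none has two. Averaging (14) gives, uniformly,

$$\mathcal J(x,\tau)=\lambda_\tau\epsilon^r+\hat{\mathbb E}f_0(x,\cdot)+\frac MN\sum_{i,j}(\eta_j^i+\tau w_j-b_j(x))_++o_p(a).\tag{22}$$

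Define

$$\Omega(\tau)=\lambda_\tau\epsilon^r+\Gamma\tau,\qquad\Psi_j(t)=\gamma_jt+\frac MN\sum_i(\eta_j^i-t)_+.$$

The function $\Omega$ is minimized at $\tau_\epsilon$. For large $N$, the function $\Psi_j$ is minimized at $\eta_j^{(n_j)}$, where its one-sided slopes are $\gamma_j-Mn_j/N$ and $\gamma_j-M(n_j-1)/N$. No $\mu_j$ is a positive integer, so for $j\in\mathcal A$ these slopes stay away from zero. Thus

$$\Psi_j(t)\ge\min\Psi_j+\delta\,|t-\eta_j^{(n_j)}|\qquad(j\in\mathcal A).\tag{23}$$

Put $\hat\ell_j=\min\{b_j(\hat x),\ \eta_j^{(1)}+\hat\tau w_j+a\}$. Then $\hat\ell=\mathbf u+O_p(a)$, and replacing $b(\hat x)$ by $\hat\ell$ leaves the sum in (22) unchanged. With $c_N=v_N(\mathbf u)-\gamma^\top\mathbf u$, equations (11) and (22) give

$$\mathcal J(\hat x,\hat\tau)=c_N+\big[\hat{\mathbb E}f_0(\hat x,\cdot)-v_N(\hat\ell)\big]+\Omega(\hat\tau)+\sum_j\Psi_j(\hat\ell_j-\hat\tau w_j)+o_p(a).$$

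The bracket is nonnegative.

Now evaluate (22) at $\tau_\epsilon$ and at a minimizer for $v_N\big((\eta_j^{(n_j)}+\tau_\epsilon w_j)_j\big)$. This gives

$$\mathcal J(\hat x,\hat\tau)\le c_N+\min\Omega+\sum_j\min\Psi_j+o_p(a).$$

The bracket and each of the optimality gaps are therefore $o_p(a)$. The explicit form of $\Omega$ gives $\hat\tau=\tau_\epsilon+o_p(a)$. By (23), $\hat\ell_j=\eta_j^{(n_j)}+\tau_\epsilon w_j+o_p(a)$ for $j\in\mathcal A$. In particular, the truncation in $\hat\ell_j$ is inactive with probability tending to one. This proves (7).

Since the bracket is $o_p(a)$, (11) and (12) give

$$\mathbb E_{\tilde\xi}f_0(\hat x,\tilde\xi)=v(\mathbf u)+\sum_{j\in\mathcal A}\gamma_j(b_j(\hat x)-u_j)+o_p(a).$$

Insert this in (17), and use (7), (10) and (21). We obtain

$$\frac N{Ma}\big(F(\hat x)-v(\mathbf u)\big)=\sum_{j\in\mathcal A}\Big[\mu_j(\theta_Nw_j-\beta_j\log G_j^N)+\beta_jG_j^Ne^{-\theta_Nw_j/\beta_j}\Big]+o_p(1).$$

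Subtracting (18) shows that the difference in (8) tends to zero in probability.

**Step 6: uniform integrability.** Each $G^N_{j,n}/N$ has the Beta$(n,N+1-n)$ law. Thus $G^N_{j,n}$ and its logarithm have bounded moments of all orders, and $R(\theta_N,G^N)$ is uniformly integrable.

The regret is nonnegative. By (3), (19) and (20),

$$F(\hat x)-v(\mathbf u)\le2\Delta_N+C\tau_\epsilon+C_0\sum_j(\eta_j^{(1)}-u_j)_++M\sum_je_j(\eta_j^{(K)}).$$

In view of (18), it suffices to show that each term on the right is uniformly integrable after multiplication by $N/(Ma)$. The first two are covered by (12) and the hypothesis on $\theta_N$. The third is covered by (10), because $\mathbb E(\eta_j^{(1)}-u_j-za)_+\le Ne_j(u_j+za)$.

For the last term, (10) shows that $t\mapsto e_j(u_j(t))$ is regularly varying with index $-1$. Potter's bound [7, Appendix B] gives a constant $t_0$ such that

$$\frac Na\,e_j(\eta_j^{(K)})\le C\big(1+(G^N_{j,K})^2\big)\quad\text{when }G^N_{j,K}\le N/t_0.$$

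The complementary event has exponentially small probability. Its contribution vanishes by the Cauchy–Schwarz inequality, since $e_j(\eta_j^{(K)})\le\mathbb E|\eta_j|+\max_i|\eta_j^i|$. This proves (8). ∎

## Appendix C: Proofs of Corollaries 1 and 2

Both proofs use the identity

$$R(\theta,G)-R(0,G)=\sum_{j\in\mathcal A}\Big[\mu_jw_j\theta-\beta_jG_j\big(1-e^{-\theta w_j/\beta_j}\big)\Big].\tag{24}$$

**Corollary 1.** For finite $\theta$, the limit of $Q_N$ follows by applying (8) with the radii $\epsilon_N$ and $0$. If $m=0$ and $\theta>0$, then (24) is almost surely negative, which proves part 2. If $m>0$, then $\Phi$ is strictly convex and tends to infinity. Together with (9), this gives the interval $(0,\bar\theta)$.

It remains to treat $m>0$ and $\theta=\infty$. Fix $j$ and an integer $n$. Move each of the $n$ samples with the largest $j$th load along a coordinate at which $\nu_j$ equals one, by the distance

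$$\epsilon(N/n)^{1/r}\ge\delta n^{-1/r}\tau_\epsilon.$$

The resulting distribution lies in the ball. By (3), (19) and (20),

$$v_N(\eta^{(K)})+\frac{(M-L)n}{N}\big(\eta_j^{(n)}+\delta n^{-1/r}\tau_\epsilon-b_j(\hat x)\big)\le v_N(\eta^{(1)})+C\tau_\epsilon.$$

Hence $b_j(\hat x)\ge u_j+(\delta n^{-1/r}-C/n)\tau_\epsilon-O_p(a)$, with $\delta$ and $C$ independent of $n$. Since $r>1$, we can fix $n$ so that the coefficient is positive. Then $(b_j(\hat x)-u_j)/a\to\infty$ in probability for every $j$.

Now $F(\hat x)\ge v(b(\hat x))$. By monotonicity, (11) and (18), the normalized regret tends to infinity in probability. Fatou's lemma gives $Q_N\to\infty$. ∎

**Corollary 2.** The polyhedral function $v^\infty$ has finitely many gradients $\gamma$. Exclude those $m$ for which some $m\gamma_j$ is a positive integer for one of them.

We have $(u_j-\eta_j^{(n)})_+\le Ne_j(\eta_j^{(n)})$. The bounds of Step 6, which hold for any fixed order statistic, therefore show that $\theta_N$ is uniformly integrable. Jointly with $G^N$, it converges in law to

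$$\theta=\kappa'\min_j\beta_jS_j,\qquad\kappa'=\frac{\kappa}{r'\Gamma^{1/r}},\qquad S_j=\frac1{n_0}\sum_{n=1}^{n_0}\log\frac{G_{j,n_0+1}}{G_{j,n}}.$$

Each $S_j$ is distributed as the mean of $n_0$ independent standard exponential variables. Write $\theta=\kappa'\beta_{\min}S$, where $\beta_{\min}=\min_j\beta_j$. Then $\min_jS_j\le S\le\max_jS_j$. Thus $S\to1$ in $L^4$ as $n_0\to\infty$, uniformly in $\beta$.

Using $1-e^{-t}\ge t-t^2/2$ in (24), we get

$$\mathbb E[R(\theta,G)-R(0,G)]\le\kappa'\beta_{\min}\sum_{j\in\mathcal A}w_j\Big(\mathbb E[(\mu_j-G_j)S]+\tfrac12\kappa'w_j\,\mathbb E[G_jS^2]\Big).$$

As $n_0\to\infty$, the first expectation tends to $\mu_j-n_j<0$ and the second stays bounded. There are finitely many possible $\gamma$. One large $n_0$ and one small $\kappa$ therefore make the right side negative in every case. Theorem 1 completes the proof. ∎

## Appendix D: Proof of Theorem 2

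Almost surely, for large $M$, the samples no longer depend on $M$ and lie in $(M/2)\Xi_1$. By convexity,

$$\zeta^i+[0,\delta_0M/2]^k\subseteq\Xi.\tag{25}$$

Fix such a sample. In this appendix, constants may depend on it. Let $V^r(x)$ be the objective of (2), and put $\underline b(x)=\min_jb_j(x)$. Note that $\underline b(x)\le C(1+\|x\|)$.

By (3),

$$c^\top x+(M-L)\max_j\mathbb E(\eta_j-b_j(x))_+\le F(x)\le C(1+\|x\|)+M\sum_j\mathbb E(\eta_j-b_j(x))_+.$$

We have $\|\tilde\xi\|_2\le\|\xi^\circ\|_2$ and $\tilde\xi\to\xi^\circ$, and every load of $\xi^\circ$ is unbounded above. Consequently, along any sequence,

$$F(x_M)=o(M)\iff\|x_M\|=o(M)\ \text{ and }\ \underline b(x_M)\to\infty.\tag{26}$$

We also need a lower bound on $V^r$. Let $0<t\le\delta_0M/4$, and suppose that $b_j(x)\le t+\min_i\nu_j^\top\zeta^i$ for some $j$. Move the fraction $\min\{1,(\epsilon/(2kt))^r\}$ of each atom by $2t\mathbf 1$. By (25), the new distribution lies in the ball. Each moved atom has shortfall at least $t$, so

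$$V^r(x)\ge(M-L)\,t\,\min\{1,(\epsilon/(2kt))^r\}.\tag{27}$$

**Parts 1 and 2.** Let $r>1$ and $\rho=\min\{\epsilon M^{1/r},M\}$. We claim that every optimal $\hat x$ satisfies

$$\|\hat x\|\le C(1+\rho),\qquad\underline b(\hat x)\ge\delta\rho-C.\tag{28}$$

By (4), some $x\in\mathcal X$ of norm $O(M)$ has no shortfall on $\Xi$. Hence $\min V^r\le CM$ for all radii and all orders, including $r=1$.

If $0<\rho<M$, choose instead $x$ with $\|x\|\le C(1+\rho)$ and $b_j(x)\ge\max_i\nu_j^\top\zeta^i+k\rho$ for all $j$. Then

$$f_M(x,\zeta^i+\omega)\le C(1+\rho+\|\omega\|)+CM(\|\omega\|-\rho)_+.$$

Since $(\|\omega\|-\rho)_+\le\|\omega\|^r\rho^{1-r}$ and $M\epsilon^r=\rho^r$, we obtain $\min V^r\le C(1+\rho)$. This bound is immediate for $\rho=0$. As $V^r(x)\ge c^\top x$, the first half of (28) follows.

For $\rho\le1$, the second half follows from the first. For $\rho>1$, suppose that the hypothesis of (27) holds at $\hat x$ with $t=\delta\rho$. Then

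$$V^r(\hat x)\ge\frac\rho2\min\{M\delta,\ (2k)^{-r}\delta^{1-r}\}.$$

For a small fixed $\delta$ and large $M$, this contradicts the upper bound on $\min V^r$. This proves (28).

By (26) and (28), $F(\hat x)=o(M)$ if and only if $1\ll\rho\ll M$. This is part 2. SAA is the case $\rho=0$. RO is the case $\epsilon\ge\operatorname{diam}\Xi$, for which $\rho=M$. Both costs are $O(M)$, and neither is $o(M)$ along any subsequence. This is part 1.

**Part 3.** Define the finite convex function

$$\Lambda(z)=\max\Big\{\frac{D^\infty(z,\xi)}{\|\xi\|}:\ \xi\in\Xi_1,\ \|\xi\|\ge\delta_0/4\Big\}.$$

Let $\Lambda'(z)$ be its directional derivative at zero, so that $\Lambda(z)=\Lambda(0)+\Lambda'(z)+o(\|z\|)$. With $\mathcal C=\{z\in\mathcal X^\infty:b^\infty(z)\ge0\}$, set

$$\frac1{\epsilon^*}=\max_{z\in\mathcal C\setminus\{0\}}\frac{-\Lambda'(z)}{f^\infty(z)}.\tag{29}$$

The maximum is finite because $f^\infty(z)\ge c^\top z$. As in the proof of (5), $D^\infty(t\bar x,\xi)\le(D^\infty(0,\xi)-t)_+$. Since $\Lambda(0)>0$, this gives $\Lambda'(\bar x)<0$, so the maximum is positive.

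Suppose that $F(\hat x)=o(M)$ for $\hat x=\tilde x^1_N(\epsilon_M)$. By (26), $\underline b(\hat x)\to\infty$ and $1\ll\|\hat x\|\ll M$. Apply (27) with $t=\delta_0M/4$ and use $\min V^1\le CM$. This shows that $\epsilon_M$ is bounded.

Consider any $x\in\mathcal X$ with $\|x\|\le M$ and no shortfall at any sample. Put

$$\lambda(x)=\max_i\sup_{\xi\in\Xi\setminus\{\zeta^i\}}\frac{D(x,\xi)}{\|\xi-\zeta^i\|}\le k.$$

The supremum may be restricted to $\|\xi\|\ge\delta_0M/4$. Indeed, for any other $\xi$ with positive shortfall, replace $\xi-\zeta^i$ by its positive part and stretch it to norm $\delta_0M/2$. The new point lies in $\Xi$ by (25). The ratio does not decrease, because $D(x,\cdot)$ is nondecreasing, convex and zero at $\zeta^i$. Since $|D-D^\infty|\le C$, it follows that

$$\lambda(x)=\Lambda(x/M)+O(1/M).$$

The largest expected shortfall over the ball is $\epsilon_M\lambda(x)$. It is attained by moving mass $O(1/M)\le1/N$ to a maximizer. By (3), for such $x$ with $\|x\|=o(M)$,

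$$V^1(x)=\epsilon_MM\Lambda(0)+f^\infty(x)+\epsilon_M\Lambda'(x)+o(\|x\|)+O(1).\tag{30}$$

Pass to a subsequence along which $\epsilon_M\to\epsilon_0$ and $\hat x/\|\hat x\|\to\hat z$. Then $\hat z\in\mathcal C\setminus\{0\}$. Fix $x^1\in\mathcal X$ with no shortfall at the samples. For each $z\in\mathcal C$, the point $x^1+\|\hat x\|z$ is feasible and also has no shortfall at the samples. Compare it with $\hat x$ in (30), divide by $\|\hat x\|$, and pass to the limit.

This shows that $\hat z$ minimizes the positively homogeneous function $f^\infty+\epsilon_0\Lambda'$ over the cone $\mathcal C$. That function is therefore nonnegative on $\mathcal C$ and zero at $\hat z$. By (29), $\epsilon_0=\epsilon^*$. Every limit point of the bounded sequence $\epsilon_M$ thus equals $\epsilon^*$, which proves part 3.

The final assertion follows by applying parts 2 and 3 to arbitrary sequences of radii in a compact subset of $(0,\infty)\setminus\{\epsilon^*\}$. ∎
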